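\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ub}{\overline{u}}
\newcommand{\mb}{\overline{m}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp error estimates for the variational discretization of control
constrained Poisson problems with unreachable targets of low regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distributed optimal control of the Poisson equation with bounded
box constraints on the control, when the target need not be reachable and the
energy regularization parameter is at most $h^2$. For the variational
discretization with piecewise linear elements, the known state error estimates
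of order higher than one rely on structural assumptions on the unknown
solution. We show that regularity of the target is enough. On any convex
polygon with quasi-uniform meshes, the $L^2$ error of the state is
$O(h^{4/(4-s)})$ for targets in $H^s$, $0<s<4/3$, and $O(h^{5/4-\eps})$ for
bounded targets of bounded variation. These estimates cover both bang-bang and
singular controls, and they are uniform in an additional $L^2$ control cost.
The first one also holds on convex polyhedra if the adjoint state belongs to
$H^{2+s}$. Lower bounds on uniform meshes of the unit square, without $L^2$
cost, show that neither exponent can be increased, and that the worst-case
order on bounded subsets of $H^2$ does not exceed $3/2$.
\end{abstract}

\section{Introduction}
In a tracking problem one looks for a control whose state is close to a
prescribed target. If the control is unconstrained and its cost is measured in
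the energy norm, the accuracy of a finite element solution is governed by the
regularity of the target. For the Poisson equation and the regularization
parameter $\varrho=h^2$, a target of Sobolev regularity $s\in[0,2]$ with
compatible boundary values is approximated with order $s$, see \cite{LSY,NS},
and \cite{LLSY} for an abstract framework. Gangl, L\"oscher and Steinbach
\cite{GLS} extended this theory to state and control constraints, for targets
which themselves satisfy the constraints. However, bounds on the control matter
most when they put the target out of reach. The limit problem $\varrho=0$ then
has a control which is of bang-bang type in one part of the domain and may be
singular in the rest.

Deckelnick and Hinze \cite{DH} analyzed this limit problem with the variational
discretization of \cite{Hinze}. They proved first order convergence of the
state in general, and higher orders under a measure condition
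$|\{|p|\le\eps\}|\le C\eps^\beta$ on the adjoint state $p$. Later work obtains
higher orders from measure, source or growth conditions, see, e.g.,
\cite{vDH,Jork,Wachsmuth}, and \cite{Fuica} for a posteriori estimates. These
conditions concern the unknown solution. Without them, the best estimate we are
aware of is of order $\min\{h,h^2/\sqrt\alpha\}$ for a small $L^2$ control cost
$\alpha\ge0$, see \cite{vDH} for its parabolic version.

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a convex polygon or polyhedron. We
write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of
$L^2(\Omega)$, and $\|\cdot\|_D$ for the norm of $L^2(D)$. Let
$S:L^2(\Omega)\to H^2(\Omega)\cap H^1_0(\Omega)$ be the inverse of the
Dirichlet Laplacian $-\Delta$. Given a target $\ub\in L^2(\Omega)$, parameters
$\varrho,\alpha\ge0$, and measurable bounds $-M\le f_-\le f_+\le M$, we
minimize
\begin{equation}\label{cost}
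 \frac12\,\|S\psi-\ub\|^2+\frac\varrho2\,\|\nabla S\psi\|^2
 +\frac\alpha2\,\|\psi\|^2
 \quad\mbox{over}\quad
 Z_c:=\{\psi\in L^2(\Omega): f_-\le\psi\le f_+\}.
\end{equation}
We denote the minimizer by $z_\varrho$ and its state by $u_\varrho$, and we
write $z$ and $u$ when $\varrho=0$. The dependence on $\alpha$ is suppressed.
For $\alpha=0$, \eqref{cost} is the control constrained problem of \cite{GLS},
and $u$ is the $L^2$ projection of $\ub$ onto the set $K_c:=SZ_c$ of reachable
states.

Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear
functions on a shape regular and quasi-uniform simplicial mesh of size
$h\le1/2$. Let $I_h$ be the nodal interpolation, $P_h$ the Ritz projection, and
$S_h:=P_hS$. In \cite{GLS} the state is sought in the set $K_{ch}$ of all
$v_h\in V_h$ for which $f_-\le-\Delta v_h\le f_+$ holds when tested with
nonnegative functions from $V_h$.

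\begin{lemma}[{\cite[Lemma 2.1, Theorem 3.4]{GLS}}]\label{known}
Let $\alpha=0$ and $\ub\in K_c$. Then
$\|u_\varrho-\ub\|\le\varrho\,\|\Delta\ub\|$. For $\varrho=h^2$, the Galerkin
solution in $K_{ch}$ approximates $\ub$ in $L^2(\Omega)$ with an error
$O(h^2)$.
\end{lemma}

\noindent
Since $K_c\subset H^2(\Omega)$, no discontinuous target satisfies the
assumption of Lemma~\ref{known}. We drop this assumption, and we use the subset
$P_hK_c=S_hZ_c$ of $K_{ch}$. Thus $z_{\varrho h}\in Z_c$ is any minimizer of
\eqref{cost} with $S$ replaced by $S_h$, and
$u_{\varrho h}:=S_hz_{\varrho h}$. This is the variational discretization of
\cite{DH,Hinze}. We make no claim about the larger set $K_{ch}$.

Our aim is to determine the order of $\|u-u_{\varrho h}\|$, for
$0\le\varrho\le h^2$, from the regularity of the target alone. In two
dimensions the worst-case orders are as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
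 target & $H^s$, $0\le s<4/3$ & $BV\cap L^\infty$ & $H^s$, $4/3\le s\le2$\\
 \hline
 order & $4/(4-s)$ & $5/4$ & $3/2$
\end{tabular}
\end{center}
The upper bounds hold on every convex polygon, uniformly in $\alpha\ge0$. In
the last two columns they hold up to an arbitrarily small loss in the exponent.
The lower bounds are proved for $\alpha=0$ and $f_\pm=\pm1$ on uniform meshes
of the unit square. In three dimensions we prove the upper bound of the first
column under a regularity assumption on the adjoint state.

The exponent $4/(4-s)$ comes from the nonlocality of the Ritz projection.
Suppose that the adjoint state has details of width $\ell$ and height
$\ell^{2+s}$ next to a region where it vanishes. Its Ritz projection has size
$h^2\ell^s$ in that region, and the discrete control reacts to the sign of this
error. A reaction on the scale $\ell$ changes the state by $\ell^2$ and the
adjoint state by $\ell^4$. The balance $h^2\ell^s=\ell^4$ gives
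$\ell^2=h^{4/(4-s)}$. To prove that nothing worse can happen, we split the Ritz
error into dyadic scales. On each scale we decide locally whether to absorb it
into the state error or into the first order growth of the cost functional. The
tools we borrow are superapproximation \cite{NitscheSchatz}, exponential
localization for reaction-diffusion problems as in \cite{SchatzWahlbin}, a
sublevel set estimate of van der Corput type, see \cite{CCW}, and the
truncation theorem of Bourdaud and Meyer \cite{BM}. For other localized
estimates of the Ritz error see \cite{Schatz}.

Section~\ref{sec:reg} treats the regularization error for arbitrary targets.
Section~\ref{sec:fem} contains the finite element analysis, which leads to the
main result, Theorem~\ref{main}. The lower bounds are established in
Section~\ref{sec:lower}, and Section~\ref{sec:concl} lists what remains open.

\section{Regularization error estimates}\label{sec:reg}
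The minimizer of \eqref{cost} is characterized by the variational inequality
\begin{equation}\label{VI}
 (u_\varrho-\ub+\varrho z_\varrho,\,S(\psi-z_\varrho))
 +\alpha\,(z_\varrho,\psi-z_\varrho)\ge0
 \quad\mbox{for all }\psi\in Z_c .
\end{equation}
For $\varrho=0$ we introduce the adjoint state $p:=S(u-\ub)$. Then \eqref{VI}
is equivalent to
\begin{equation}\label{VIpoint}
 (p+\alpha z)(\psi-z)\ge0\quad\mbox{almost everywhere, for all }\psi\in Z_c .
\end{equation}
The argument of \cite[Lemma 2.1]{GLS} applies to unreachable targets once
$u_\varrho$ is compared with $u$ instead of $\ub$.

\begin{lemma}\label{reg}
For every $\ub\in L^2(\Omega)$ and all $\varrho,\alpha\ge0$,
\[
 \|u-u_\varrho\|^2+\alpha\,\|z-z_\varrho\|^2\le M^2\,|\Omega|\,\varrho^2 .
\]
\end{lemma}

\begin{proof}
Take $\psi=z$ in \eqref{VI}, and add the inequality for $\varrho=0$ with
$\psi=z_\varrho$. This gives
\[
 \|u-u_\varrho\|^2+\alpha\|z-z_\varrho\|^2
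 \le\varrho\,(z_\varrho,u-u_\varrho)
 \le\varrho\,M|\Omega|^{1/2}\|u-u_\varrho\| ,
\]
and the assertion follows.
\end{proof}

\noindent
Consequently the error estimates below remain true when $(u,z)$ is replaced by
$(u_\varrho,z_\varrho)$.

\section{Finite element discretization}\label{sec:fem}
From now on, $C$ and $c$ are positive constants which do not depend on $h$,
$\varrho$, $\alpha$, or on the scales introduced below. We often use the
standard estimate $\|(S-S_h)f\|\le Ch^2\|f\|$. Our starting point is the usual
comparison of the optimality conditions, cf.\ \cite{DH,vDH}, in which we keep a
growth term that is independent of $\alpha$.

\begin{lemma}\label{basic}
The control error $d:=z-z_{\varrho h}$ satisfies
\begin{equation}\label{basicineq}
 \|S_hd\|^2+\frac\alpha2\,\|d\|^2+\frac1{2M}\int_\Omega|p|\,d^2\,dx
 \le(d,P_hp-p)+C\,(h^2+\varrho)\,\|S_hd\| .
\end{equation}
\end{lemma}

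\begin{proof}
The discrete counterpart of \eqref{VI} with $\psi=z$ reads
\[
 (u_{\varrho h}-\ub+\varrho z_{\varrho h},S_hd)+\alpha(z_{\varrho h},d)\ge0 .
\]
We insert $u_{\varrho h}-\ub=-S_hd+(S_h-S)z+(u-\ub)$ and use
$(u-\ub,S_hd)=(P_hp,d)$ to obtain
\[
 \|S_hd\|^2+\alpha\|d\|^2-(p+\alpha z,d)
 \le(d,P_hp-p)+C(h^2+\varrho)\|S_hd\| .
\]
By \eqref{VIpoint} we have $-(p+\alpha z)d=|p+\alpha z|\,|d|$. Finally,
$|p|\,d^2\le2M|p+\alpha z|\,|d|+M\alpha d^2$, since $|z|\le M$ and $|d|\le2M$.
\end{proof}

\noindent
The bound $|(d,P_hp-p)|\le Ch^2$ gives the known first order estimate. To
improve it we will use both the first and the third term on the left of
\eqref{basicineq}.

\subsection{A multiscale splitting of the Ritz error}
For $r\ge h$ let $a_r(v,w):=(\nabla v,\nabla w)+r^{-2}(v,w)$. We denote by
$R_r:H^1_0(\Omega)\to V_h$ the $a_r$-orthogonal projection, and by $T_r$ the
inverse of $r^{-2}-\Delta$ with Dirichlet boundary conditions. With a constant
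$\kappa\in(0,1]$ to be fixed in the next lemma, we define for $x\in\Omega$ and
$r>0$ the local averages
\[
 [f]_{x,r}:=r^{-n/2}\,\|\omega f\|,\qquad
 \omega(y):=\exp\Big(-\kappa\sqrt{1+|y-x|^2/r^2}\,\Big).
\]
They vary slowly, in the sense that
$[f]_{x,r}\le e^{\kappa|x-x'|/r}[f]_{x',r}$.

\begin{lemma}\label{weighted}
There is a $\kappa>0$ such that for all $h\le\tau\le r$, $x\in\Omega$,
$f\in L^2(\Omega)$ and $v\in H^2(\Omega)\cap H^1_0(\Omega)$,
\begin{align}
 [D^2T_\tau f]_{x,r}+\tau^{-1}[\nabla T_\tau f]_{x,r}
 +\tau^{-2}[T_\tau f]_{x,r}&\le C\,[f]_{x,r},\label{wreg}\\
 [R_\tau v-v]_{x,r}+(h/r)^{n/2}\,|(R_\tau v-v)(x)|
 &\le C\,h^2\,[D^2v]_{x,r}.\label{wfem}
\end{align}
\end{lemma}

\begin{proof}
We have $|D^i(\omega^j)|\le C\kappa\tau^{-i}\omega^j$ for $i=1,2$ and
$j=-1,1,2$, and $\omega$ is constant up to a bounded factor on each element.
Since $\Omega$ is convex, every $w\in H^2(\Omega)\cap H^1_0(\Omega)$ satisfies
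\[
 \|D^2w\|+\tau^{-1}\|\nabla w\|+\tau^{-2}\|w\|\le C\,\|(\tau^{-2}-\Delta)w\| .
\]
We apply this to $w=\omega\phi$ with $\phi=T_\tau f$. The terms in which
$\omega$ is differentiated are bounded by
$C\kappa(\tau^{-1}\|\omega\nabla\phi\|+\tau^{-2}\|\omega\phi\|)$, and they can
be absorbed for small $\kappa$. This proves \eqref{wreg}. The same estimate
holds for the weight $1/\omega$.

Next, let $|w|_\omega^2:=\|\omega\nabla w\|^2+\tau^{-2}\|\omega w\|^2$,
$e:=R_\tau v-v$ and $w_h:=R_\tau v-I_hv$. As $w_h$ is affine on each element,
we have there
\[
 |D^2(\omega^2w_h)|\le
 C\kappa\,\tau^{-1}\omega^2\big(|\nabla w_h|+\tau^{-1}|w_h|\big).
\]
The local interpolation estimates and $h\le\tau$ give
$|\omega^2w_h-I_h(\omega^2w_h)|_{1/\omega}\le C\kappa|w_h|_\omega$. Moreover
$a_\tau(w_h,\omega^2w_h)\ge(1-C\kappa)|w_h|_\omega^2$. For small $\kappa$ it
follows that
\[
 \tfrac12|w_h|_\omega^2\le a_\tau(w_h,I_h(\omega^2w_h))
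 =a_\tau(v-I_hv,I_h(\omega^2w_h))\le Ch\,\|\omega D^2v\|\,|w_h|_\omega .
\]
Hence $|e|_\omega\le Ch\|\omega D^2v\|$. With $\phi:=T_\tau(\omega^2e)$, and
\eqref{wreg} for the weight $1/\omega$, we obtain
\[
 \|\omega e\|^2=a_\tau(e,\phi-I_h\phi)
 \le Ch\,|e|_\omega\|\omega^{-1}D^2\phi\|
 \le Ch^2\|\omega D^2v\|\,\|\omega e\| .
\]
This is the first part of \eqref{wfem}. The second part follows from the scaled
Sobolev inequality $|e(x)|\le Ch^{-n/2}(\|e\|_E+h^2\|D^2v\|_E)$ on an element
$E$ containing $x$.
\end{proof}

\noindent
For $p\in H^2(\Omega)\cap H^1_0(\Omega)$ we set
\[
 \Lambda_r(x):=[D^2p]_{x,r},\qquad e_r:=R_rp-p .
\]
Let $\mathcal D:=\{2h,4h,8h,\ldots,H\}$, where $1\le H<2$.

\begin{lemma}\label{splitting}
With $v_r:=3r^{-2}\,T_re_{r/2}\in H^2(\Omega)\cap H^1_0(\Omega)$ there holds
\begin{equation}\label{split}
 P_hp-p=e_h+\sum_{r\in\mathcal D}R_rv_r+H^{-2}S_he_H .
\end{equation}
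Here $|e_h|\le Ch^2\Lambda_h$ and $\|e_H\|\le Ch^2\|D^2p\|$. For all
$r\in\mathcal D$ and $x\in\Omega$,
\begin{align}
 |v_r(x)|+|R_rv_r(x)|+\sum_{i=0}^2r^i\,[D^iv_r]_{x,r}
 &\le C\,h^2\Lambda_r(x),\label{vr}\\
 [R_rv_r-v_r]_{x,r}&\le C\,h^4r^{-2}\Lambda_r(x).\label{Rvr}
\end{align}
\end{lemma}

\begin{proof}
We have $e_r-e_{r/2}\in V_h$, and for $w_h\in V_h$,
\[
 a_r(e_r-e_{r/2},w_h)=-a_r(e_{r/2},w_h)=3r^{-2}(e_{r/2},w_h)=a_r(v_r,w_h).
\]
Thus $e_r-e_{r/2}=R_rv_r$. In the same way $P_hp-R_Hp=H^{-2}S_he_H$, and
summation gives \eqref{split}. The bounds for $e_h$ and $e_H$ follow from
\eqref{wfem}. The sum in \eqref{vr} is estimated by \eqref{wreg} with $\tau=r$
and \eqref{wfem} with $\tau=r/2$. The scaled Sobolev inequality on
$\Omega\cap B(x,r)$ then bounds $|v_r(x)|$. Finally, \eqref{wfem} for $v=v_r$
gives \eqref{Rvr} and
$|(R_rv_r-v_r)(x)|\le C(h/r)^{2-n/2}h^2\Lambda_r(x)$.
\end{proof}

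\subsection{Majorants for the Hessian of the adjoint state}
We measure smoothness in the Nikolskii spaces $B^s_t:=B^s_{t,\infty}$. They
satisfy $B^s_t=(W^{s-\eps,t},W^{s+\eps,t})_{1/2,\infty}$ and
$H^s\subset B^s_2$, and $B^s_t(\Omega)\subset B^s_{t'}(\Omega)$ for $t'<t$, see
\cite{Triebel}. We assume
\begin{equation}\label{st}
 0<s<\frac43,\qquad \gamma:=\frac4{4-s},\qquad
 \max\Big\{\gamma,\frac{2n}{n+2s}\Big\}<t\le2 .
\end{equation}
In particular $t=2$ is always allowed. We fix exponents $\sigma$ and $m$ with
\begin{equation}\label{exponents}
 2\gamma-2<\sigma<\min\{s,1\},\qquad m>\frac2{2-s},\qquad
 q:=\frac{2m}{m+1}\le t,\qquad s>\frac nt-\frac n{\mb},
\end{equation}
where $\mb:=\max\{m,2\}$. Such a $\sigma$ exists because $0<s<4/3$. Any $m$
slightly above $2/(2-s)$ will do: at that value $q=\gamma<t$ and
$n/t-n/m<ns/4<s$, while $s>n/t-n/2$ is part of \eqref{st}.

Let $\mathcal Q_r$ be the set of those cubes of a Cartesian grid of width $r$
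which meet $\Omega$. We call a function $\lambda\ge0$ on $\Omega$ a
\emph{majorant} for $p\in H^2(\Omega)\cap H^1_0(\Omega)$ if it has the following
two properties. First,
\begin{equation}\label{A}
 \int_\Omega(\eps^2\lambda-|p|)_+\,dx\le C\,\eps^{2+\sigma}
 \quad\mbox{for all }\eps>0 .
\end{equation}
Second, for each $0<r\le2$ there is a function $o_r\ge0$ such that
\begin{equation}\label{B}
 \Lambda_r\le\lambda+o_r\ \mbox{ a.e.\ in }\Omega,\qquad
 \sum_{Q\in\mathcal Q_r}r^n\,o_Q^{\,q}\le C\,r^{sq},\qquad
 o_Q:=r^{-n/\mb}\,\|o_r\|_{L^{\mb}(Q\cap\Omega)} .
\end{equation}
For fixed $p$, property \eqref{A} is preserved when $\lambda$ is multiplied by
a constant and, by convexity, when finitely many such functions are added. By
H\"older's inequality it suffices to prove the sum estimate in \eqref{B} with
$t$ in place of $q$, and \eqref{B} implies
\begin{equation}\label{B1}
 \|o_r\|_{L^1(\Omega)}\le\sum_{Q\in\mathcal Q_r}r^no_Q\le C\,r^s .
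\end{equation}

\begin{lemma}\label{regular}
Assume \eqref{st} and \eqref{exponents}. Every
$p\in B^{2+s}_t(\Omega)\cap H^1_0(\Omega)$ has a majorant, with constants which
depend on $p$ only through a bound for $\|p\|_{B^{2+s}_t(\Omega)}$.
\end{lemma}

\begin{proof}
Note that $p\in H^2(\Omega)$ by \eqref{st}. Extend $p$ to a function in
$B^{2+s}_t(\mathbb R^n)$ with support in a fixed ball, and put
$\lambda:=\sum_\xi|\partial_\xi^2p|$. Here $\xi$ runs through the coordinate
directions and their pairwise bisectors, so that $|D^2p|\le C\lambda$. We show
that a multiple of $\lambda$ is a majorant.

To prove \eqref{A}, consider first $f\in C_0^\infty(\mathbb R)$. For $a>0$ let
$N(a)$ be the number of components of $\{|f''|>a\}$. The area formula gives
$\int_0^\infty N(a)\,da\le\|f'''\|_{L^1}$. Within each component, the set
$\{|f|<\eps^2a\}$ has measure at most $4\eps$. Otherwise it would contain three
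points with mutual distances greater than $2\eps$, and the second divided
difference of $f$ at these points would be both greater and smaller than $a/2$
in modulus. Therefore
\begin{equation}\label{1d}
 \int_{\mathbb R}(\eps^2|f''|-|f|)_+\,dx
 =\eps^2\int_0^\infty\big|\{\eps^{-2}|f|<a<|f''|\}\big|\,da
 \le4\eps^3\|f'''\|_{L^1}.
\end{equation}
Let $p_\eps$ be the mollification of $p$ at scale $\eps$ by a kernel in
$C_0^\infty(\mathbb R^n)$ whose first and second moments vanish. Since
$p\in B^{2+\sigma}_1(\mathbb R^n)$ and $0<\sigma<1$,
\[
 \|p-p_\eps\|_{L^1}+\eps^2\|D^2(p-p_\eps)\|_{L^1}+\eps^3\|D^3p_\eps\|_{L^1}
 \le C\eps^{2+\sigma}.
\]
We apply \eqref{1d} to $p_\eps$ on all lines of direction $\xi$, integrate over
these lines, and replace $p_\eps$ by $p$. This gives \eqref{A} for each
$|\partial_\xi^2p|$, and hence for $\lambda$.

For \eqref{B} we use that $\||f|\|_{B^s_t}\le C\|f\|_{B^s_t}$ on $\mathbb R^n$
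whenever $0<s<1+1/t$, see \cite{BM} and also \cite{Oswald}. Since $t\le2$, this
gives $\|\lambda\|_{B^s_t}\le C$. Let
$\delta_y^2\lambda(x):=\lambda(x+y)-2\lambda(x)+\lambda(x-y)$. Because
$\lambda\ge0$, we have $\lambda(x+y)\le2\lambda(x)+|\delta_y^2\lambda(x)|$.
Thus
\[
 \Lambda_r\le C(\lambda+o_r),\qquad
 o_r(x)^2:=r^{-n}\int_{\mathbb R^n}e^{-2\kappa|y|/r}\,
 |\delta_y^2\lambda(x)|^2\,dy .
\]
Let $Q_j$ be the cube concentric with $Q$ of side length $(2j+1)r$, $j\ge1$,
and let $s'$ be a noninteger number close to $s$. Second differences annihilate
affine functions, and $W^{s',t}$ embeds into $L^{\mb}$ by \eqref{exponents}.
The Bramble--Hilbert lemma of fractional order \cite{DupontScott} and scaling
give
\[
 \|\delta_y^2\lambda\|_{L^{\mb}(Q)}
 \le C\,(jr)^{s'-n/t+n/\mb}\,|\lambda|_{W^{s',t}(Q_j)}
 \quad\mbox{for }|y|\le jr .
\]
By Minkowski's inequality,
$o_Q\le Cr^{s'-n/t}\sum_{j\ge1}e^{-\kappa j/2}|\lambda|_{W^{s',t}(Q_j)}$. For
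fixed $j$, the cubes $Q_j$ overlap at most $Cj^n$ times. Hence
\[
 \Big(\sum_{Q\in\mathcal Q_r}r^no_Q^{\,t}\Big)^{1/t}
 \le C\,r^{s'}\,\|\lambda\|_{W^{s',t}(\mathbb R^n)} .
\]
This holds for every function $\lambda\in W^{s',t}(\mathbb R^n)$, and the
left-hand side is a seminorm in $\lambda$. Real interpolation between some
$s'<s$ and some $s'>s$ bounds it by $Cr^s\|\lambda\|_{B^s_t}$.
\end{proof}

\subsection{Corner singularities}
On a general convex polygon, $p$ need not belong to $B^{2+s}_t(\Omega)$. A
majorant exists nevertheless, because the leading singular function has a sign.

Let $n=2$, and let $\pi/\mu_k$ be the interior angles of $\Omega$, so that
$\mu_k>1$. Put $\nu:=2+s-2/t$, which exceeds $1$ by \eqref{st}. We assume in
addition
\begin{equation}\label{nu}
 \nu<2,\qquad \nu\ne\mu_k\quad\mbox{for all }k .
\end{equation}
With the $k$th vertex as origin and $\theta$ the angle from an adjacent edge,
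let $\zeta_k:=|x|^{\mu_k}\sin(\mu_k\theta)$. Let $\chi_k$ be radial cut-off
functions at the vertices with small disjoint supports. For
$f\in B^s_t(\Omega)$ we have the corner expansion
\begin{equation}\label{expansion}
 Sf=p_0+\sum_{\mu_k<\nu}a_k\chi_k\zeta_k,\qquad
 \|p_0\|_{B^{2+s}_t(\Omega)}+\sum_{\mu_k<\nu}|a_k|
 \le C\,\|f\|_{B^s_t(\Omega)} .
\end{equation}
Indeed, let $\delta$ be the distance to the set of vertices. The $L^t$ version
of Kondrat'ev's theorem \cite{MP} gives this expansion whenever
$\delta^{-s}f\in L^t(\Omega)$, with bounds for $a_k$ and for
$\delta^{i-2-s}D^ip_0$ in $L^t(\Omega)$, $i\le2$. Since $st<2$, Hardy's
inequality shows that this covers all $f\in W^{s,t}(\Omega)$. Scaled local
regularity estimates on dyadic annuli around the vertices then give
$p_0\in W^{2+s,t}(\Omega)$. Real interpolation between two nearby values of $s$
yields \eqref{expansion}.

\begin{lemma}\label{corner}
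Let $\Omega$ be a convex polygon, and assume \eqref{st}, \eqref{exponents} and
\eqref{nu}. For $f\in B^s_t(\Omega)$, the function $p=Sf$ has a majorant, with
constants which depend on $f$ only through a bound for
$\|f\|_{B^s_t(\Omega)}$.
\end{lemma}

\begin{proof}
Consider a vertex with $\mu_k<\nu$ and $a_k\ne0$. We place it at the origin and
drop the index $k$. The function $p_0$ is bounded in
$C^{1,\nu-1}(\overline\Omega)$ and vanishes on both edges, so
$|\nabla p_0|\le C|x|^{\nu-1}$. Integration along circular arcs gives
$|p_0|\le C_1|x|^\nu\sin(\mu\theta)$ near the vertex. Define $R$ by
\[
 |a|\,R^{\mu-\nu}=C_0 .
\]
Here $C_0\ge2C_1$ is chosen so large that $\chi=1$ for $|x|\le R$, which is
possible because $|a|\le C$. Then
\begin{equation}\label{dominance}
 |p_0|\le\tfrac12|a|\,\zeta\le|p|\quad\mbox{for }|x|\le R .
\end{equation}
Let $p_2:=a\,\phi(|x|/R)\,\zeta$, where $\phi$ is smooth, $0\le\phi\le1$,
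$\phi=1$ on $[0,1/4]$ and $\phi=0$ on $[1/2,\infty)$. Let $p_1$ be $p$ minus
the sum of these functions over all such vertices. Then $|p_1|\le3|p|$ in
$\Omega$ by \eqref{dominance}. In a smooth dyadic partition of
$a\chi\zeta-p_2$, the piece at distance $\tau\ge cR$ from the vertex has
$B^{2+s}_t$ norm at most $C|a|\tau^{\mu-\nu}$. These norms add up to at most
$CC_0$. Hence $\|p_1\|_{B^{2+s}_t(\Omega)}\le C$, and Lemma~\ref{regular}
provides a majorant $\lambda_1$ for $p_1$. Since $|p_1|\le3|p|$, it satisfies
\eqref{A} for $p$ as well.

It remains to treat each $p_2$. Put $\lambda_2:=|a|\,|x|^{\mu-2}$ for $|x|<R$,
and $\lambda_2:=0$ elsewhere. By \eqref{dominance}, the inequality
$|p|<\eps^2\lambda_2$ implies $\sin(\mu\theta)<2\eps^2/|x|^2$. Therefore
\[
 \int_\Omega(\eps^2\lambda_2-|p|)_+\,dx
 \le C\eps^2\int_0^R\tau^{\mu-1}\min\{1,\eps^2/\tau^2\}\,d\tau
 \le C\eps^{2+\sigma}.
\]
Since $-2<2\mu-4<0$, the Hardy--Littlewood maximal function of $|x|^{2\mu-4}$
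is at most $C|x|^{2\mu-4}$. Thus $[D^2p_2]_{x,r}\le C\lambda_2(x)$ for $|x|<R$.
For $|x|\ge R$ we use $\|D^2p_2\|\le C|a|R^{\mu-1}\le CR^{\nu-1}$ to obtain
\[
 [D^2p_2]_{x,r}\le C\,r^{-1}R^{\nu-1}e^{-\kappa|x|/(2r)}
 \le C\,r^{\nu-2}e^{-\kappa|x|/(4r)}=:o_r(x).
\]
This function satisfies $\sum_Qr^2o_Q^{\,t}\le Cr^{2+t(\nu-2)}=Cr^{st}$. Hence
$\lambda_1+C\sum\lambda_2$ is a majorant for $p$.
\end{proof}

\subsection{Finite element error estimates}
We can now bound the critical term in \eqref{basicineq}.

\begin{lemma}\label{key}
Assume \eqref{st} and \eqref{exponents}, and let
$p\in H^2(\Omega)\cap H^1_0(\Omega)$ have a majorant. For every measurable $d$
with $|d|\le2M$,
\[
 |(d,P_hp-p)|\le\frac1{2M}\int_\Omega|p|\,d^2\,dx
 +C\,h^\gamma\,\|Sd\|+C\,h^{2\gamma}.
\]
The constant depends on $p$ only through $\|D^2p\|$ and the constants in
\eqref{A} and \eqref{B}.
\end{lemma}

\begin{proof}
We may assume $p\ne0$, so that $\Lambda_r>0$. Let $\ell:=h^{2/(4-s)}\ge h$.
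Then
\begin{equation}\label{ell}
 h^2\ell^{s}=h^{2\gamma},\qquad h^2\ell^{s-2}=h^\gamma .
\end{equation}
We test \eqref{split} with $d$. The last term contributes at most
$Ch^2\|S_hd\|\le Ch^2\|Sd\|+Ch^4$.

\emph{Fine scales.} For $r\le\ell$, the estimates \eqref{vr}, \eqref{B} and
\eqref{B1} give
\begin{equation}\label{fine}
 |(d,R_rv_r)|\le Ch^2\int_\Omega\lambda\,|d|\,dx+Ch^2r^s .
\end{equation}
The same bound with $r=h$ holds for $|(d,e_h)|$.

\emph{Coarse scales.} Let $r>\ell$. Since $m>2/(2-s)$, we can fix $\beta$ with
\begin{equation}\label{beta}
 \frac s{m-1}<\beta<2-s .
\end{equation}
Put $b:=(r/\ell)^\beta$ and $\Lambda_Q:=\sup_{Q\cap\Omega}\Lambda_r$, and recall
that $\Lambda_r\ge c\Lambda_Q$ on $Q\cap\Omega$. We call $Q\in\mathcal Q_r$
\emph{flat} if
\[
 r^{-s}\Lambda_Q\le b\,(r^{-s}o_Q)^{q/2}.
\]
Choose a smooth function $0\le\chi\le1$ with $|D^i\chi|\le Cr^{-i}$, $i=1,2$,
which equals one on the flat cubes and is supported in the union of the flat
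cubes and their neighbors. By \eqref{vr} and \eqref{B},
\[
 \|\Delta(\chi v_r)\|^2\le Ch^4r^{-4}\sum_{Q\ \rm flat}r^n\Lambda_Q^2
 \le Ch^4r^{2s-4}b^2 .
\]
Since $\chi v_r\in H^2(\Omega)\cap H^1_0(\Omega)$, we conclude
\begin{equation}\label{flat}
 |(d,\chi v_r)|=|(Sd,\Delta(\chi v_r))|\le Ch^2r^{s-2}\,b\,\|Sd\| .
\end{equation}

The remainder $g:=(R_rv_r-v_r)+(1-\chi)v_r$ satisfies $|g|\le Ch^2\Lambda_r$.
Outside the set $E:=\{x\in\Omega:\Lambda_r<2o_r\}$ we have
$\Lambda_r\le2\lambda$, and therefore
\begin{equation}\label{good}
 \int_{\Omega\setminus E}|d\,g|\,dx\le Ch^2\int_\Omega\lambda\,|d|\,dx .
\end{equation}
Chebyshev's inequality gives $|E\cap Q|\le Cr^n(o_Q/\Lambda_Q)^k$ for $k=2$ and
for $k=m$. With $k=2$, \eqref{Rvr} and the Cauchy--Schwarz inequality we get
\[
 \int_{E\cap Q}|R_rv_r-v_r|\,dx\le Ch^4r^{-2}\,r^no_Q .
\]
The function $(1-\chi)v_r$ vanishes on the flat cubes. On any other cube we use
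$k=m$ and the identity $m-(m-1)q/2=q$ to get
\[
 \int_{E\cap Q}|v_r|\,dx\le Ch^2r^n\Lambda_Q^{1-m}o_Q^{\,m}
 \le Ch^2r^s\,b^{1-m}\,r^n(r^{-s}o_Q)^q .
\]
Summation over the cubes, with \eqref{B} and \eqref{B1}, yields
\begin{equation}\label{bad}
 \int_E|d\,g|\,dx\le Ch^4r^{s-2}+Ch^2r^s\,b^{1-m}.
\end{equation}

\emph{Summation over the scales.} There are $O(|\log h|)$ scales. By
\eqref{beta}, all terms in \eqref{fine}, \eqref{flat} and \eqref{bad} which do
not contain $\lambda$ form geometric series dominated by $r\simeq\ell$. With
\eqref{good}, \eqref{ell} and $\eps^2:=Ch^2|\log h|$ we arrive at
\[
 |(d,P_hp-p)|\le\eps^2\int_\Omega\lambda\,|d|\,dx
 +Ch^\gamma\|Sd\|+Ch^{2\gamma}.
\]
Finally, we have pointwise
\[
 \eps^2\lambda|d|-\frac{|p|\,d^2}{2M}
 =M\int_0^{|d|/M}(\eps^2\lambda-y|p|)\,dy
 \le M\int_0^2y\,\Big(\frac{\eps^2}y\,\lambda-|p|\Big)_+dy .
\]
By \eqref{A}, the integral of the right-hand side over $\Omega$ is at most
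$C\eps^{2+\sigma}\int_0^2y^{-\sigma/2}dy$. This is $O(h^{2\gamma})$, because
$2+\sigma>2\gamma$.
\end{proof}

\begin{theorem}\label{main}
Let $s$ and $t$ satisfy \eqref{st}, and assume one of the following:
\begin{enumerate}
\item[(i)] $\Omega$ is a convex polygon and $\ub\in B^s_t(\Omega)$;
\item[(ii)] $\Omega$ is a convex polyhedron and
$p=S(u-\ub)\in B^{2+s}_t(\Omega)$.
\end{enumerate}
Then, for all $\varrho,\alpha\ge0$ and every discrete minimizer,
\begin{equation}\label{mainest}
 \|u-u_{\varrho h}\|+\|u-Sz_{\varrho h}\|+\sqrt\alpha\,\|z-z_{\varrho h}\|
 \le C\,\big(h^{4/(4-s)}+\varrho\big).
\end{equation}
The constant depends only on $\Omega$, $M$, $s$, $t$, the shape regularity and
quasi-uniformity of the meshes, and a bound for the norm of $\ub$ in {\rm(i)}
or of $p$ in {\rm(ii)}.
\end{theorem}

\begin{proof}
In case (i) we decrease $t$ within the range \eqref{st} until \eqref{nu} holds.
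This is possible because $\nu<2$ means $t<2/s$, and
$\max\{\gamma,2/(1+s)\}<2/s$ for $s<4/3$. Since $|z|\le M$, the state $u$ is
bounded in $H^2(\Omega)$. Hence $u-\ub$ is bounded in $B^s_t(\Omega)$,
uniformly in $\alpha$, and $p$ has a majorant by Lemma~\ref{corner}. In case
(ii) we use Lemma~\ref{regular} instead.

We insert Lemma~\ref{key} into \eqref{basicineq}. The integrals of $|p|\,d^2$
cancel, and with $\|Sd\|\le\|S_hd\|+Ch^2$ we get
\[
 \|S_hd\|^2+\frac\alpha2\|d\|^2\le C(h^\gamma+\varrho)\|S_hd\|+Ch^{2\gamma}.
\]
The assertion follows from Young's inequality, since
$u-u_{\varrho h}=(S-S_h)z+S_hd$ and $u-Sz_{\varrho h}=Sd$.
\end{proof}

\noindent
The second term in \eqref{mainest} is the error of the exact state produced by
the computed admissible control. It is equivalent to the $H^{-2}$ norm of the
control error which is used in \cite{GLS}.

\begin{corollary}\label{cor}
Let $\Omega$ be a convex polygon, $0\le\varrho\le h^2$ and $\eps>0$. Then,
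uniformly in $\alpha\ge0$ and on bounded sets of targets,
\[
 \|u-u_{\varrho h}\|\le
 \begin{cases}
  C\,h^{4/(4-s)}&\mbox{for }\ub\in H^s(\Omega),\ 0\le s<4/3,\\
  C_\eps\,h^{5/4-\eps}&\mbox{for }\ub\in BV(\Omega)\cap L^\infty(\Omega),\\
  C_\eps\,h^{3/2-\eps}&\mbox{for }\ub\in H^{4/3}(\Omega).
 \end{cases}
\]
\end{corollary}

\begin{proof}
The case $s=0$ follows directly from Lemma~\ref{basic}. For the other Sobolev
targets we take $t=2$ in Theorem~\ref{main}. If $\ub\in BV\cap L^\infty$, its
extension by zero satisfies $\|\ub(\cdot+y)-\ub\|_{L^t}^t\le C|y|$, so
$\ub\in B^{1/t}_t(\Omega)$. For $s=1/t$ and $5/4<t\le2$ the conditions
\eqref{st} hold, and $\gamma\to5/4$ as $t\to5/4$.
\end{proof}

\begin{remark}
Let $\Omega$ be a cuboid, and let $\ub\in[L^2(\Omega),H^1_0(\Omega)]_s$ if
$s\le1$, or $\ub\in H^1_0(\Omega)\cap H^s(\Omega)$ if $s>1$. Expansion into
sine series shows that $p$ is bounded in $H^{2+s}(\Omega)$, uniformly in
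$\alpha$. Hence assumption (ii) holds with $t=2$.
\end{remark}

\section{Lower bounds}\label{sec:lower}
In this section $\Omega=(0,1)^2$, $f_\pm=\pm1$, $\alpha=0$ and
$0\le\varrho\le h^2$. The mesh consists of squares of side length $h$, each cut
by the diagonal of direction $(1,1)$. Its interior nodes are $x_i$, with basis
functions $\varphi_i$.

We prescribe the adjoint state. For $p\in C_0^\infty(\Omega)$ let
\begin{equation}\label{construction}
 z:=-\operatorname{sign}p,\qquad u:=Sz,\qquad \ub:=u+\Delta p,
\end{equation}
where $\operatorname{sign}0=0$. Then $p=S(u-\ub)$ and \eqref{VIpoint} holds.
Thus $z$ is the optimal control for $\varrho=0$, and
$\|u\|_{H^2(\Omega)}\le C$. We set
\[
 \eta:=\|u-u_{\varrho h}\|+h^2,\qquad d:=z-z_{\varrho h},\qquad
 g:=u_{\varrho h}-u+\varrho z_{\varrho h},
\]
so that $\|g\|+\|Sd\|\le C\eta$. The discrete optimality condition says
\[
 z_{\varrho h}=-\operatorname{sign}w_h\quad\mbox{where }w_h\ne0,\qquad
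 w_h:=P_hp+S_hg .
\]

On this mesh the stiffness matrix is the five point stencil, and
\[
 (f,\varphi_i)=h^2\Big(f+\frac{h^2}{12}(\Delta f+\partial_1\partial_2f)\Big)(x_i)
 +O(h^6\|D^4f\|_{L^\infty}).
\]
By Taylor expansion, the consistency errors
$\tau_i:=(\nabla(p-I_hp),\nabla\varphi_i)$ satisfy
$|\tau_i|\le Ch^4\|D^4p\|_{L^\infty}$ and
\begin{equation}\label{consistency}
 \tau_i=-\frac{h^4}{12}
 \big(2\partial_1^2\partial_2^2p+\partial_1\partial_2\Delta p\big)(x_i)
 +O(h^6\|D^6p\|_{L^\infty}).
\end{equation}
Define $g_0\in V_h$ by $(g_0,\varphi_i)=\tau_i$. Then
$\|g_0\|^2\le Ch^{-2}\sum_i\tau_i^2$ and $P_hp-I_hp=S_hg_0$. With $G:=g+g_0$
and $W:=SG$ we have $w_h=I_hp+S_hG$, and standard estimates give
\begin{equation}\label{W}
 \|W\|_{H^2(\Omega)}+h^{-2}\|S_hG-W\|+h^{-1}\|S_hG-W\|_{L^\infty(\Omega)}
 \le C\,\|G\| .
\end{equation}

\subsection{Targets of low regularity}
We fix a smooth function $P$ with support in the open unit disc and with
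integral one.

\begin{lemma}\label{bumps}
Let $B(x^k,4\ell)\subset\Omega$, $k=1,\ldots,K$, be disjoint discs, and let
\[
 p(x)=p^*(x)+\ell^6h^{-2}\sum_{k=1}^KP\Big(\frac{x-x^k}\ell\Big),
\]
where $p^*\in C_0^\infty(\Omega)$ vanishes on the discs and satisfies
$h^2\|D^4p^*\|_{L^\infty}\le\sqrt K\,\ell^3$. There is a constant $c>0$,
depending only on $P$, such that $h\le c\ell$ implies
$\eta\ge c\sqrt K\,\ell^3$.
\end{lemma}

\begin{proof}
The sum in the definition of $p$ produces consistency errors of size at most
$Ch^2\ell^2$ at no more than $CK\ell^2/h^2$ nodes. Together with the assumption
on $p^*$ this gives $\|g_0\|\le C\sqrt K\ell^3$. Suppose
$\eta\le\delta\sqrt K\ell^3$ with a small $\delta>0$. By \eqref{W} and
averaging, one of the discs, $B=B(x^k,4\ell)$, satisfies
\[
 \delta^{-1}\big(\|g\|_B+\|Sd\|_B\big)+\|g_0\|_B+\|D^2W\|_B
 +h^{-2}\|S_hG-W\|_B\le C\ell^3 .
\]
We use the local variable $y=(x-x^k)/\ell$.

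We first show that $W$ is small on an annulus. Let $\chi(y)\ge0$ be a fixed
smooth function which equals one for $2\le|y|\le3$ and is supported in
$3/2<|y|<7/2$. On its support $z=0$ and $I_hp=0$, so that $w_h=S_hG$ and
$|w_h|=d\,w_h$. Hence $I:=\int_B\chi|W|\,dx$ satisfies
\[
 I\le(d,\chi W)+Ch^2\ell^4\le\|Sd\|_B\,\|\Delta(\chi W)\|+Ch^2\ell^4 .
\]
Since $\int\chi|\cdot|\,dx$ is a norm on affine functions, norm equivalence and
scaling give $\|\Delta(\chi W)\|\le C(\|D^2W\|_B+\ell^{-3}I)$. For small
$\delta$ we can absorb $I$ and obtain
\[
 I\le C\,(\delta+h^2/\ell^2)\,\ell^6 .
\]

Now let $\phi:=\psi(y)(y_1^4-6y_1^2y_2^2+y_2^4)$, where $\psi$ is smooth,
equals one for $|y|\le2$ and is supported in $|y|<3$. The polynomial is
harmonic, so $\Delta\phi$ is supported in $2\le|y|\le3$, and
$|(G,\phi)|=|(W,\Delta\phi)|\le C\ell^{-2}I$. Moreover
$|(g,\phi)|\le C\delta\ell^4$ and $|(g_0,\phi-I_h\phi)|\le Ch^2\ell^2$. It
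follows that
\[
 |(g_0,I_h\phi)|\le C\,(\delta+h^2/\ell^2)\,\ell^4 .
\]
On the other hand, $\Delta\phi=0$ and
$\partial_1^2\partial_2^2\phi=-24\,\ell^{-4}$ for $|y|\le2$. We use
\eqref{consistency}, replace the Riemann sum by an integral, and integrate by
parts:
\[
 (g_0,I_h\phi)=\sum_i\tau_i\,\phi(x_i)
 =-\frac{h^2}6\int_Bp\,\partial_1^2\partial_2^2\phi\,dx+O(h\ell^3)
 =4\ell^4+O(h\ell^3).
\]
Thus $4\le C(\delta+h/\ell)$, which is impossible when $\delta$ and $h/\ell$
are small.
\end{proof}

\begin{theorem}\label{lower}
In the setting of this section, let either $X=H^s(\Omega)$ and
$\gamma=4/(4-s)$ with $0\le s\le4/3$, or $X=BV(\Omega)\cap L^\infty(\Omega)$
and $\gamma=5/4$.
\begin{enumerate}
\item[(i)] For every sufficiently small $h$ there is a target with
$\|\ub\|_X\le C$ and $\|u-u_{\varrho h}\|\ge c\,h^\gamma$.
\item[(ii)] There is a single target $\ub\in X$ for which
$\|u-u_{\varrho h}\|\ge c\,h^\gamma/|\log h|$ along a sequence $h\to0$.
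\end{enumerate}
\end{theorem}

\begin{proof}
For (i) we apply Lemma~\ref{bumps} with $p^*=0$. In the Sobolev case we take
$\ell=h^{2/(4-s)}$ and $K\simeq\ell^{-2}$. Then
$\|\Delta p\|_{H^s(\Omega)}\le C\sqrt K\,\ell^{5-s}h^{-2}\le C$, and
$\eta\ge c\ell^2=ch^\gamma$. In the other case we take $\ell=h^{1/2}$ and
$K\simeq\ell^{-1}$. Then $\|\Delta p\|_{L^\infty}\le C$,
$\|\nabla\Delta p\|_{L^1}\le CK\ell\le C$, and
$\eta\ge c\ell^{5/2}=ch^{5/4}$. Since $\gamma<2$, the term $h^2$ in $\eta$ is
negligible.

For (ii) we fix disjoint open squares $\Omega_j\subset\Omega$ and choose mesh
sizes $h_j$ inductively. Let $p_j$ be the function from (i) for $h=h_j$, with
the number of discs multiplied by $|\log h_j|^{-2}$. We take $h_j$ so small
that the discs fit into $\Omega_j$, that $p^*=\sum_{i<j}p_i$ satisfies the
assumption of Lemma~\ref{bumps}, and that
$|\log h_j|^{-1}\le2^{-j}h_{j-1}^2$. Let $\ub$ and $\ub_j$ be given by
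\eqref{construction} for $\sum_ip_i$ and $\sum_{i\le j}p_i$, respectively. The
norm of $\Delta p_i$ in $H^s$, respectively in $W^{1,1}$, is
$O(|\log h_i|^{-1})$. The supports are disjoint and have measure
$O(|\log h_i|^{-2})$. Hence $\ub\in X$ and $\|\ub-\ub_j\|\le Ch_j^2$.
Lemma~\ref{bumps} gives the asserted bound for $\ub_j$ and $h=h_j$. It carries
over to $\ub$, since both $\ub\mapsto u$ and $\ub\mapsto u_{\varrho h}$ are
nonexpansive in $L^2(\Omega)$.
\end{proof}

\begin{remark}
Lemma~\ref{basic} also holds for quadratic elements. If $p$ is bounded in
$H^{2+s}(\Omega)$, $0<s\le1$, then $\|P_hp-p\|\le Ch^{2+s}$ for these elements,
and the state converges with order $1+s/2>4/(4-s)$. This applies to the Sobolev
examples in Theorem~\ref{lower}(i). Linear elements are therefore suboptimal
even for $0<s<1/2$, the range which contains targets with jumps.
\end{remark}

\subsection{Targets of higher regularity}
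We finally show that the order $4/(4-s)$ does not extend beyond $s=4/3$.

\begin{theorem}\label{saturation}
In the setting of this section, for every sufficiently small $h$ there is a
target $\ub\in H^2(\Omega)\cap H^1_0(\Omega)$ with
$\|\ub\|_{H^2(\Omega)}\le C$ and $\|u-u_{\varrho h}\|\ge c\,h^{3/2}$.
\end{theorem}

\begin{proof}
Let $\ell:=h^{1/3}$, and let $(a_1,a_2)$ be a node nearest to the center of
$\Omega$. Writing $x=(x_1,x_2)$ for the coordinates, we put
\[
 \xi:=\frac{x_1-a_1}\ell,\qquad Y:=\frac{x_2-a_2}h-\xi,\qquad
 p:=\psi\,h^2\,(Y^2-40^{-2}),
\]
where $\psi\in C_0^\infty(\Omega)$ is fixed and equals one on $[1/4,3/4]^2$. In
this square, $z=1$ in the slanted strip $|Y|<1/40$ and $z=-1$ outside of it.
Each derivative of $p$ is bounded uniformly in $h$. Hence
$\|\ub\|_{H^2(\Omega)}\le C$, $\|g_0\|\le Ch^2$ and $\|G\|\le C\eta$.

Suppose $\eta\le\delta h^{3/2}$ with a small $\delta>0$. The set $[1/3,2/3]^2$
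contains at least $c/\ell$ disjoint open squares of side length $2\ell$
centered at points with $Y=0$ and $\xi\in2\mathbb Z$. On one of them, $Q$, we
have
\[
 \|D^2W\|_Q+\|Sd\|_Q\le C\delta h^{3/2}\ell^{1/2}=C\delta\ell^5 .
\]
Keeping $Y$ fixed, we shift $\xi$ by an integer so that $\xi=0$ at the center
of $Q$. There is an affine function $A$ with
$\|W-A\|_{L^\infty(Q)}\le C\delta\ell^6=C\delta h^2$. Since
$\|W\|_{L^\infty}\le Ch^{3/2}$, it satisfies $|\nabla A|\le Ch^{7/6}$.

Let $\Phi$ be the $1$-periodic function with $\Phi(y)=y(1-y)$ on $[0,1]$. In
$Q$ we have $I_hp-p=h^2\Phi(Y+\xi)+O(h^3/\ell)$. With \eqref{W} we obtain, for
small $\delta$ and $h$,
\begin{equation}\label{profile}
 |h^{-2}w_h-F-b(\xi)|\le C(\delta+h^{1/6})(1+|Y|)\le\frac{1+|Y|}{50}
 \quad\mbox{in }Q .
\end{equation}
Here $F:=Y^2+\Phi(Y+\xi)$, and $b(\xi):=h^{-2}A|_{Y=0}-40^{-2}$ is affine. For
fixed $\xi$, $F$ is the piecewise linear interpolant of $Y^2$ at the points of
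$\mathbb Z-\xi$. Therefore
\[
 \max\{Y^2,\operatorname{dist}(\xi,\mathbb Z)^2\}\le F\le Y^2+|Y+\xi| .
\]

Consider the two rectangles $Q\cap\{2/5<\pm\xi<3/5\}$. If $w_h>0$ throughout
one of them, then $d\ge0$ in this rectangle, and $d=2$ for $|Y|<1/40$.
Otherwise each of them contains a point with $w_h\le0$. At such a point
$F\ge4/25$ and $1+|Y|\le9F$, so \eqref{profile} gives $b\le-1/8$. As $b$ is
affine, $b(\xi)\le-1/8$ for all $|\xi|\le2/5$. For $|\xi|<1/100$ and $|Y|<1/20$
we have $F\le1/16$, and thus $w_h<0$. Hence $d\le0$ in the rectangle
$Q\cap\{|\xi|<1/100\}$, and $d=-2$ there for $1/40<|Y|<1/20$.

In both cases we have found a rectangle with sides comparable to $\ell$ in
which $d$ has one sign, and in which $|d|=2$ on a central strip of width at
least $h/40$. Let $\phi\ge0$ be a smooth function supported in this rectangle,
equal to one on its middle half, with $|D^2\phi|\le C\ell^{-2}$. Then
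\[
 c\,h\ell\le|(d,\phi)|\le\|Sd\|_Q\,\|\Delta\phi\|\le C\delta\ell^4
 =C\delta\,h\ell,
\]
which is impossible for small $\delta$.
\end{proof}

\section{Conclusions}\label{sec:concl}
For the variational discretization with linear elements on convex polygons,
regularity of the target alone gives convergence beyond first order. The
worst-case exponent is $\min\{4/(4-s),3/2\}$ for targets in $H^s$,
$0\le s\le2$, and $5/4$ for bounded targets of bounded variation, a class which
contains the discontinuous example of \cite{GLS}. Since $4/(4-s)\ge s$, the
order $s$ known for $\varrho=h^2$ in the unconstrained case persists for
unreachable targets when $s<3/2$, provided the error is measured against the
best reachable state. As a uniform estimate it fails for $s>3/2$.

We have not decided whether the loss of $\eps$ in the last two cases of
Corollary~\ref{cor} can be removed. On general convex polyhedra, a counterpart
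of Lemma~\ref{corner} for edges and vertices would be needed to dispense with
the assumption on the adjoint state. Locally refined meshes are also outside
the present analysis.

\begin{thebibliography}{99}

\bibitem{BM}
G.~Bourdaud, Y.~Meyer: Fonctions qui op\`erent sur les espaces de Sobolev.
J. Funct. Anal. 97 (1991), 351--360.

\bibitem{CCW}
A.~Carbery, M.~Christ, J.~Wright: Multidimensional van der Corput and sublevel
set estimates. J. Amer. Math. Soc. 12 (1999), 981--1015.

\bibitem{vDH}
N.~von Daniels, M.~Hinze: Variational discretization of a control-constrained
parabolic bang-bang optimal control problem. arXiv:1707.01454.

\bibitem{DH}
K.~Deckelnick, M.~Hinze: A note on the approximation of elliptic control
problems with bang-bang controls. Comput. Optim. Appl. 51 (2012), 931--939.

\bibitem{DupontScott}
T.~Dupont, R.~Scott: Polynomial approximation of functions in Sobolev spaces.
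Math. Comp. 34 (1980), 441--463.

\bibitem{Fuica}
F.~Fuica: A posteriori error estimates for a bang-bang optimal control problem.
arXiv:2409.03064.

\bibitem{GLS}
P.~Gangl, R.~L\"oscher, O.~Steinbach: Regularization and finite element error
estimates for elliptic distributed optimal control problems with energy
regularization and state or control constraints. arXiv:2306.15316.

\bibitem{Hinze}
M.~Hinze: A variational discretization concept in control constrained
optimization: the linear-quadratic case. Comput. Optim. Appl. 30 (2005),
45--61.

\bibitem{Jork}
N.~Jork: Finite element error analysis of affine optimal control problems.
arXiv:2304.04882.

\bibitem{LLSY}
U.~Langer, R.~L\"oscher, O.~Steinbach, H.~Yang: State-based nested iteration
solution of optimal control problems with PDE constraints. arXiv:2505.19062.

\bibitem{LSY}
U.~Langer, O.~Steinbach, H.~Yang: Robust discretization and solvers for
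elliptic optimal control problems with energy regularization. Comput. Methods
Appl. Math. 22 (2022), 97--111.

\bibitem{MP}
V.~G.~Maz'ya, B.~A.~Plamenevskii: Estimates in $L_p$ and in H\"older classes
and the Miranda--Agmon maximum principle for solutions of elliptic boundary
value problems in domains with singular points on the boundary. Amer. Math.
Soc. Transl. (2) 123 (1984), 1--56.

\bibitem{NS}
M.~Neum\"uller, O.~Steinbach: Regularization error estimates for distributed
control problems in energy spaces. Math. Methods Appl. Sci. 44 (2021),
4176--4191.

\bibitem{NitscheSchatz}
J.~A.~Nitsche, A.~H.~Schatz: Interior estimates for Ritz--Galerkin methods.
Math. Comp. 28 (1974), 937--958.

\bibitem{Oswald}
P.~Oswald: On the boundedness of the mapping $f\to|f|$ in Besov spaces.
Comment. Math. Univ. Carolin. 33 (1992), 57--66.

\bibitem{Schatz}
A.~H.~Schatz: Pointwise error estimates and asymptotic error expansion
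inequalities for the finite element method on irregular grids: Part I. Global
estimates. Math. Comp. 67 (1998), 877--899.

\bibitem{SchatzWahlbin}
A.~H.~Schatz, L.~B.~Wahlbin: On the finite element method for singularly
perturbed reaction-diffusion problems in two and one dimensions. Math. Comp. 40
(1983), 47--89.

\bibitem{Triebel}
H.~Triebel: Interpolation Theory, Function Spaces, Differential Operators.
North-Holland, Amsterdam, 1978.

\bibitem{Wachsmuth}
D.~Wachsmuth: Robust error estimates for regularization and discretization of
bang-bang control problems. Comput. Optim. Appl. 62 (2015), 271--289.

\end{thebibliography}

\end{document}
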